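\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\X}{\mathcal X}
\newcommand{\PX}{\mathcal P(\mathcal X)}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Bayesian Wasserstein Barycenters are Asymptotically Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

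\begin{abstract}
We consider the estimation of an arbitrary probability distribution on a compact metric space from $n$ observations, under the loss $W_p^p$. If the box dimension of the space is below $2p$, the minimax risk is known to be of order $n^{-1/2}$. We prove that $\sqrt n$ times the minimax risk converges, and that the limit is attained by the Bayesian Wasserstein barycenter (BWB) of any Dirichlet process posterior, including the Bayesian bootstrap. We also identify the risk of the BWB up to $o(n^{-1/2})$, uniformly over all true distributions: it is the Fr\'echet variance of the empirical measure. For $p>1$, the Bayesian model average and the empirical measure fail to be asymptotically minimax on every nontrivial compact convex set of dimension at most $p$. On an interval they lose a factor $\sqrt2$ when $p=2$, and a factor which grows exponentially with $p$. The proofs rest on a rigidity property of transport costs, which also shows that every law with full support on the space of models has a unique barycenter.
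\end{abstract}

\maketitle

\section*{Introduction}

Let $x_1,\dots,x_n$ be independent observations from an unknown model $\mu$, that is, a probability measure on a metric space $(\X,d)$, and let $\Pi_n$ be a posterior distribution on models. The customary point estimate of $\mu$ is the Bayesian model average (BMA) $\int m\,\Pi_n(dm)$. Backhoff-Veraguas, Fontbona, Rios and Tobar \cite{BFRT} proposed to report instead a minimizer of
\[
\nu\mapsto\int W_p(\nu,m)^p\,\Pi_n(dm),
\]
which they named the \emph{Bayesian Wasserstein barycenter} (BWB). They gave conditions for its consistency, showed for $p=2$ in Euclidean space that it is less spread out than the BMA, and observed in simulations that it lies closer to the true model. Their work raises two questions. Is the BWB better than the BMA when the true model is fixed and arbitrary? And can any other estimator do better still?

Rates of convergence cannot settle these questions. The empirical measure, which is the BMA of the Bayesian bootstrap, already attains the minimax rate in great generality \cite{DSS,WB,SP}. What matters is therefore the constant in front of the rate. For symmetric, bowl-shaped losses of the difference between estimate and truth, the theorems of Dvoretzky, Kiefer and Wolfowitz \cite{DKW} and Millar \cite{Millar} say that the empirical measure attains the best constant too. For $p>1$, however, $W_p^p$ is not a function of that difference.

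The purpose of this work is to answer both questions for Dirichlet process priors on compact spaces of dimension below $2p$. For the quadratic loss this covers the line, the plane and three-dimensional space. Writing $\Pn$ for the empirical measure and $\hat m_n$ for the BWB, we will prove that
\begin{equation}\label{eq:intro}
\EE_\mu W_p(\hat m_n,\mu)^p=\min_{\nu}\EE_\mu W_p(\nu,\Pn)^p+o(n^{-1/2})\qquad\text{uniformly in }\mu .
\end{equation}
The risk of the BMA obeys the same formula with the minimum replaced by the choice $\nu=\mu$. We will further prove that
\[
\lim_{n\to\infty}\sqrt n\,\sup_\mu\EE_\mu W_p(\hat m_n,\mu)^p
=\lim_{n\to\infty}\sqrt n\,\inf_{\tilde m_n}\sup_\mu\EE_\mu W_p(\tilde m_n,\mu)^p\in(0,\infty),
\]
where the infimum runs over all estimators and the suprema over all models.

Earlier work on this minimax problem determines the risk up to constants or logarithms, see \cite{SP}, and \cite{NWB} for smooth densities. On the Bayesian side, posterior contraction in $W_p$ is studied in \cite{CDW}, and rate-optimal Bayesian histograms are constructed in \cite{JPBP}. Finer results on Bayes estimators under Wasserstein loss are available for location-scale families \cite{MS} and other finite-dimensional models \cite{RLM}. To our knowledge, for $p>1$ neither the existence of the above limit nor an estimator attaining it was known.

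In Section \ref{sec:setting} we will fix the setting. In Section \ref{sec:transport} we will recall a multiscale bound on transport costs and prove the rigidity property on which the paper is built: if a law on models has convex support, then all its barycenters are at the same distance from each model of that support. Section \ref{sec:main} contains the main theorem. Its proof follows the classical passage to a Gaussian shift experiment \cite{vdV}, but here the loss is not translation invariant and the rescaled barycenters have no evident space in which to converge. We will instead take limits of the \emph{loss functions} $m\mapsto W_p(\nu,m)^p$, and use rigidity to identify the limit. Lastly, in Section \ref{sec:BMA} we will show that for $p>1$ the gain over the BMA is of first order. On a geodesic space this happens at every finitely supported model other than a point mass, and on convex sets of dimension at most $p$ it happens in the worst case too.

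\medskip
{\bf Notation:}
\begin{itemize}
\item $\PX$ is the set of Borel probability measures on $\X$ with the weak topology. Convexity in $\PX$ always refers to mixtures.
\item $T(\nu,m):=W_p(\nu,m)^p$ is the least value of $\int d(x,y)^p\gamma(dx,dy)$ over couplings $\gamma$ of $\nu$ and $m$.
\item $\Pn:=\frac1n\sum_i\delta_{x_i}$, and $\EE_\mu$ is the expectation when the $x_i$ are i.i.d.\ with law $\mu$.
\item $\DP(\beta)$ is the law of the Dirichlet process with finite base measure $\beta\neq0$.
\end{itemize}

\section{Bayesian learning under Wasserstein loss}\label{sec:setting}

Let $N_j$ be the least number of closed balls of radius $2^{-j}$ that cover $\X$. The following is in force throughout.

\begin{assumption}\label{ass}
The space $(\X,d)$ is compact with diameter $1$, $p\ge1$, and
\[
\textstyle\sum_{j\ge1}2^{-jp}N_j^{1/2}<\infty .
\]
\end{assumption}

The value of the diameter is a normalization. The series converges whenever the upper box dimension of $\X$ is less than $2p$, for instance if $\X\subseteq\R^q$ with $q<2p$.

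An estimator is a measurable map $\tilde m_n:\X^n\to\PX$. Its risk at $\mu$, and the minimax risk, are
\[
\Risk(\tilde m_n,\mu):=\EE_\mu T(\tilde m_n,\mu),\qquad
M_n:=\inf_{\tilde m_n}\ \sup_{\mu\in\PX}\Risk(\tilde m_n,\mu).
\]
We fix a finite nonnegative measure $\alpha$ on $\X$ and set $\Pi_n:=\DP(\alpha+n\Pn)$. If $\alpha\ne0$, this is the posterior for the prior $\DP(\alpha)$, see \cite[Chapter 4]{GV}. If $\alpha=0$, it is the Bayesian bootstrap \cite{Rubin}. The models of \cite{BFRT} have densities, but the definition given there applies to any posterior.

\begin{definition}
The BMA is $\bar m_n:=(\alpha+n\Pn)/(\alpha(\X)+n)$. A BWB is any measurable selection
\[
\hat m_n\in\argmin_{\nu\in\PX}\int T(\nu,m)\,\Pi_n(dm).
\]
The value $B_n$ of this minimum is called the barycentric cost.
\end{definition}

Such selections exist because $\PX$ is compact and the objective is continuous in $\nu$ and in the data. Our results will be expressed through
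\begin{equation}\label{eq:RV}
R_n(\mu):=\EE_\mu T(\mu,\Pn),\qquad V_n(\mu):=\min_{\nu\in\PX}\EE_\mu T(\nu,\Pn).
\end{equation}
The first quantity is the risk of the empirical measure, and the second is its Fr\'echet variance of order $p$. Clearly $V_n\le R_n$.

\begin{example}
Let $\X=[0,1]$, $p=2$ and $\alpha=0$. Under $\Pi_n$, the cumulated weights of the ordered observations $x_{(1)}\le\dots\le x_{(n)}$ are the order statistics of $n-1$ uniform variables. Barycenters on the line are obtained by averaging quantile functions, so the BWB has quantile function
\[
u\mapsto\sum_{k=1}^n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}\,x_{(k)} .
\]
This is the familiar Bernstein polynomial quantile estimator, a close relative of that of Harrell and Davis \cite{HD}. It places mass in the gaps between observations, which the BMA $\bar m_n=\Pn$ leaves empty.
\end{example}

\section{Transport costs and uniqueness of barycenters}\label{sec:transport}

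\subsection{Convexity and a multiscale bound}
Mixing couplings shows that $T$ is jointly convex: for $t\in[0,1]$,
\begin{equation}\label{eq:convex}
T\big((1-t)\nu_0+t\nu_1,\,(1-t)m_0+tm_1\big)\le(1-t)T(\nu_0,m_0)+t\,T(\nu_1,m_1).
\end{equation}
The next lemma is a version of a well-known estimate \cite{DSS,WB}. A proof is included in Appendix \ref{app:partitions}.

\begin{lemma}\label{lem:multiscale}
There are Borel partitions $\A_0=\{\X\},\A_1,\A_2,\dots$ of $\X$, each refining the previous one, such that $\A_j$ has at most $N_j$ cells, all of diameter at most $2^{2-j}$. With $c_j:=2^{(3-j)p}$, one has for all $m,m'\in\PX$
\begin{equation}\label{eq:multiscale}
T(m,m')\le\|m-m'\|,\qquad\text{where}\quad\|h\|:=\sum_{j\ge1}c_j\sum_{A\in\A_j}|h(A)| .
\end{equation}
\end{lemma}

We fix such partitions. Let $E$ be the space of additive real functions $h$ on their cells with $h(\X)=0$ and $\|h\|<\infty$. It is a separable Banach space, being a closed subspace of a weighted $\ell^1$ space. A signed measure $h$ of total mass zero defines an element of $E$, with $\|h\|\le8^p|h|(\X)$.

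Write $\|h\|_{>J}$ for the part of the series in \eqref{eq:multiscale} with $j>J$, and put $s_J:=\sum_{j>J}c_jN_j^{1/2}$. By Assumption \ref{ass}, $s_0<\infty$ and $s_J\to0$. Two estimates will be used repeatedly. First, let $\rho_A$, $A\in\A_J$, be nonnegative additive functions of mass one concentrated on $A$. Since $\sum_{A\in\A_j}|h(A)|$ is nondecreasing in $j$,
\begin{equation}\label{eq:truncate}
\Big\|h-\sum_{A\in\A_J}h(A)\rho_A\Big\|\le2\|h\|_{>J}.
\end{equation}
Second, let $\xi$ be a random additive function and $\beta$ a nonnegative additive function of mass one. By the inequalities of Minkowski and Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\EE\,\xi(A)^2\le K\beta(A)\ \text{ for all cells }A\quad\Longrightarrow\quad\EE\|\xi\|_{>J}^2\le Ks_J^2\ \text{ for all }J\ge0 .
\end{equation}
Random elements of $E$ satisfying this hypothesis with a common $K$ are thus uniformly tight. In particular $V_n(\mu)\le R_n(\mu)\le s_0n^{-1/2}$ for every $\mu$.

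\subsection{Rigidity of barycenters}
Uniqueness of Wasserstein barycenters is usually derived from the existence of optimal maps, and hence from regularity of the measures being averaged \cite{AC,KP,LL}. This route is closed here, since draws from $\Pi_n$ are discrete. We use the following elementary fact instead.

\begin{lemma}\label{lem:rigid}
Let $C$ be a convex subset of a vector space, and let $f_0,f_1:C\to\R$ be continuous along segments. Suppose that
\begin{equation}\label{eq:rigid}
f_0(h)+f_1(h)\le f_0(h+v)+f_1(h-v)\qquad\text{whenever }h\pm v\in C .
\end{equation}
Then $f_0-f_1$ is constant on $C$.
\end{lemma}

\begin{proof}
Let $a,b\in C$ and $h_i:=a+\frac ik(b-a)$. By \eqref{eq:rigid}, $f_1(h_i)-f_1(h_{i-1})\le f_0(h_{i+1})-f_0(h_i)$ for $1\le i<k$. Summing over $i$ and letting $k\to\infty$ gives $f_1(b)-f_1(a)\le f_0(b)-f_0(a)$. Now exchange $a$ and $b$.
\end{proof}

\begin{proposition}\label{prop:unique}
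Let $\Gamma$ be a probability measure on $\PX$ whose support $C$ is convex. If $\nu_0$ and $\nu_1$ both minimize $\nu\mapsto\int T(\nu,m)\Gamma(dm)$ over $\PX$, then $T(\nu_0,m)=T(\nu_1,m)$ for every $m\in C$. In particular, if $C=\PX$, then $\Gamma$ has a unique barycenter.
\end{proposition}

\begin{proof}
Put $f_i:=T(\nu_i,\cdot)$ and $f:=T(\frac{\nu_0+\nu_1}2,\cdot)$. By \eqref{eq:convex}, $2f(m)\le f_0(m+v)+f_1(m-v)$ whenever $m\pm v\in C$. For $v=0$, minimality forces equality $\Gamma$-a.e., and so on all of $C$ by continuity. Hence \eqref{eq:rigid} holds and $f_0-f_1$ is constant on $C$. The constant is zero because $f_0$ and $f_1$ have the same integral. For the last claim, take $m=\nu_0$.
\end{proof}

If $\alpha$ has full support in $\X$, then $\Pi_n$ has full support in $\PX$ \cite[Chapter 4]{GV}. The BWB is then unique, whatever the geometry of $\X$.

\section{Exact risk of the BWB and asymptotic minimaxity}\label{sec:main}

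Define
\begin{equation}\label{eq:kappa}
\kappa_p(\X):=\sup\Big\{\liminf_{N\to\infty}\sqrt N\,V_N(\pi)\ :\ \pi\in\PX\text{ finitely supported}\Big\}.
\end{equation}
Our main result reads as follows.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds. Let $\alpha$ be any finite nonnegative measure on $\X$, and $\hat m_n$ any BWB.
\begin{itemize}
\item[a)] Uniformly in $\mu\in\PX$,
\[
\Risk(\hat m_n,\mu)=V_n(\mu)+o(n^{-1/2}),\qquad\Risk(\bar m_n,\mu)=R_n(\mu)+o(n^{-1/2}),
\]
and $\EE_\mu|B_n-V_n(\mu)|=o(n^{-1/2})$.
\item[b)] The BWB is asymptotically minimax:
\[
\lim_{n\to\infty}\sqrt n\,M_n=\lim_{n\to\infty}\sqrt n\sup_{\mu\in\PX}\Risk(\hat m_n,\mu)=\kappa_p(\X)\in(0,\infty).
\]
\end{itemize}
\end{theorem}

We comment on the statement before turning to its proof.

\begin{remark}
As $V_n\le R_n$, part a) shows that the BWB is never worse than the BMA by more than a uniform $o(n^{-1/2})$. It also shows that the barycentric cost, which is computed from the data, estimates the frequentist risk to the same precision. No relation between $\mu$ and the prior is required. In particular, $\mu$ need not lie in the Kullback--Leibler support of the prior, or even in its weak support.
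\end{remark}

\begin{remark}
The theorem concerns the scale $n^{-1/2}$ of the minimax risk. At models where $R_n(\mu)=o(n^{-1/2})$, it says that both risks are $o(n^{-1/2})$ and does not compare them further. If $\X\subseteq\R^q$ has nonempty interior and $q>2p$, the minimax risk is of the larger order $n^{-p/q}$ \cite{SP}. We make no claim in that regime, nor when $q=2p$.
\end{remark}

\subsection{Gaussian fluctuations}\label{sec:gauss}
Uniformity in $\mu$ will be obtained by letting the true model depend on $n$. We therefore fix arbitrary models $\mu_n$, indexed by an infinite set of sample sizes. After passing to a subsequence, we may assume that
\[
\mu_n(A)\to w(A)\qquad\text{for every cell }A .
\]
Let $G$ be the centered Gaussian family indexed by the cells, with covariance $w(A\cap B)-w(A)w(B)$. By \eqref{eq:tail}, it is a square-integrable random element of the closed subspace
\[
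H:=\{h\in E:\ h(A)=0\text{ whenever }w(A)=0\}.
\]
Part iii) of the next lemma is a form of the Bernstein--von Mises theorem for the Dirichlet process, see \cite{Lo,RV}. The idea of stating such theorems in a multiscale norm comes from \cite{CN}.

\begin{lemma}\label{lem:gauss}\leavevmode
\begin{itemize}
\item[i)] The support of the law of $G$ is $H$.
\item[ii)] For every $h\in H$ there are $m_n\in\PX$ with $\sqrt n(m_n-\mu_n)\to h$ in $E$.
\item[iii)] Let $k_n\to\infty$, and let $\beta_n\in\PX$ satisfy $\beta_n(A)\to w(A)$ for every cell $A$. Let $m_n$ have law $\DP(k_n\beta_n)$, or be the empirical measure of $k_n$ independent draws from $\beta_n$. Then $\xi_n:=\sqrt{k_n}(m_n-\beta_n)$ converges in law to $G$ in $E$, and $\EE\|\xi_n\|^2\le s_0^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $h\in H$ put $h^J:=\sum_Ah(A)\,w(\cdot\,|A)$, the sum being over $A\in\A_J$ with $w(A)>0$. By \eqref{eq:truncate}, $h^J\to h$.

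i) The Gaussian vector $G^J$ is nondegenerate in the finite-dimensional space $\{h^J:h\in H\}$. It is independent of $G-G^J$. Indeed, for a cell $B\subseteq A\in\A_J$ with $w(A)>0$, the variable $G(B)-w(B|A)G(A)$ is uncorrelated with $G(A')$ for all $A'\in\A_J$. Given $h\in H$ and $\eps>0$, choose $J$ so large that $\|h-h^J\|<\eps$ and $\EE\|G-G^J\|<\eps$. The independent events $\{\|G^J-h^J\|<\eps\}$ and $\{\|G-G^J\|<\eps\}$ have positive probability, and together they imply $\|G-h\|<3\eps$.

ii) For fixed $J$ and large $n$, the measure $m_n^J:=\mu_n+n^{-1/2}\sum_Ah(A)\mu_n(\cdot\,|A)$ is a probability. By dominated convergence, $\sqrt n(m_n^J-\mu_n)\to h^J$ in $E$. A diagonal argument concludes.

iii) In both cases $\EE\,\xi_n(A)^2\le\beta_n(A)$, so \eqref{eq:tail} gives tightness and the moment bound. On each $\A_j$, convergence in law follows from the central limit theorem for multinomial vectors, or for the independent gamma variables whose normalization is the Dirichlet vector.
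\end{proof}

\subsection{The limit decision problem}\label{sec:limit}
Let $\mathcal C$ be the set of functions $f:E\to[0,\infty)$ such that
\begin{equation}\label{eq:holder}
|f(h)^{1/p}-f(h')^{1/p}|\le\|h-h'\|^{1/p}\qquad\text{for all }h,h'\in E,
\end{equation}
with the topology of pointwise convergence. Since $E$ is separable, $\mathcal C$ is separable and metrizable, and the sets $\{f\in\mathcal C:f(0)\le K\}$ are compact. If $f_n\to f$ in $\mathcal C$ and $h_n\to h$ in $E$, then $f_n(h_n)\to f(h)$.

To each $\nu\in\PX$ we attach its \emph{profile}
\[
f_{n,\nu}(h):=\inf_{m\in\PX}\Big(n^{1/(2p)}W_p(\nu,m)+\big\|h-\sqrt n(m-\mu_n)\big\|^{1/p}\Big)^p .
\]
It belongs to $\mathcal C$. By \eqref{eq:multiscale} and the triangle inequality, it extends the rescaled loss of $\nu$:
\begin{equation}\label{eq:profile}
f_{n,\nu}\big(\sqrt n(m-\mu_n)\big)=\sqrt n\,T(\nu,m)\qquad\text{for all }m\in\PX .
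\end{equation}
Every sequence of subsets of a separable metric space has a subsequence whose Kuratowski lower and upper limits agree \cite[Section 5.2]{Beer}. We apply this to the sets $\{f_{n,\nu}:\nu\in\PX\}$. Along a further subsequence, there is thus a closed set $\F\subseteq\mathcal C$ such that
\begin{itemize}
\item every cluster point of a sequence $(f_{n,\nu_n})_n$ belongs to $\F$;
\item every element of $\F$ is the limit of such a sequence.
\end{itemize}
The set $\F$ is not empty, because $f_{n,\mu_n}(0)=0$. It is the action space of the limit problem.

\begin{lemma}\label{lem:argmin}
Let $\xi_n\to\xi$ in law in $E$, with $\sup_n\EE\|\xi_n\|^2<\infty$. Then
\[
\inf_{\nu\in\PX}\EE f_{n,\nu}(\xi_n)\longrightarrow\min_{f\in\F}\EE f(\xi).
\]
If $\nu_n$ attains the infimum up to $o(1)$, then $(f_{n,\nu_n})_n$ is relatively compact, and all its cluster points attain the minimum.
\end{lemma}

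\begin{proof}
By \eqref{eq:holder}, every $f\in\mathcal C$ satisfies
\[
f(h)\le2^{p-1}(f(0)+\|h\|),\qquad f(0)\le2^{p-1}(f(h)+\|h\|).
\]
The first bound gives uniform integrability, so $f_n\to f$ implies $\EE f_n(\xi_n)\to\EE f(\xi)$. As every $f\in\F$ is a limit of profiles, the upper limit of the infima is at most $\inf_\F\EE f(\xi)$. By the second bound, $f_{n,\nu_n}(0)$ is then bounded, so the sequence is relatively compact. Any cluster point $f$ lies in $\F$, and $\EE f(\xi)$ is the limit of the infima along the corresponding subsequence. Both claims follow.
\end{proof}

We set
\[
V:=\min_{f\in\F}\EE f(G),
\]
and fix a minimizer $f_*$. The following proposition is the central step. It says that the limit problem is translation invariant, and that its Bayes rule is unique and hence equivariant.

\begin{proposition}\label{prop:limit}
Let $z\in H$.
\begin{itemize}
\item[i)] For every $f\in\F$ there is $f'\in\F$ with $f'(z+h)\le f(h)$ for all $h\in H$. Consequently, for each $\lambda>0$, the value $\min_\F\EE f(z+\lambda G)$ does not depend on $z\in H$.
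\item[ii)] If $f\in\F$ minimizes $\EE f(z+G)$, then $f(z+h)=f_*(h)$ for all $h\in H$.
\end{itemize}
\end{proposition}

\begin{proof}
We first claim that, for $f_0,f_1\in\F$ and $t\in(0,1)$, there is $f_t\in\F$ with
\begin{equation}\label{eq:mix}
f_t\big((1-t)h_0+th_1\big)\le(1-t)f_0(h_0)+tf_1(h_1)\qquad\text{for all }h_0,h_1\in H .
\end{equation}
Write $f_i=\lim_nf_{n,\nu_n^i}$. By \eqref{eq:convex} and \eqref{eq:profile}, the profiles of $(1-t)\nu_n^0+t\nu_n^1$ are bounded at $0$. Let $f_t$ be one of their cluster points. Approximating $h_0$ and $h_1$ as in Lemma \ref{lem:gauss} ii) and passing to the limit in \eqref{eq:convex}, we obtain \eqref{eq:mix}.

Next, every $u\in H$ is a zero of some element of $\F$. Indeed, if $\sqrt n(m_n-\mu_n)\to u$, then the profiles $f_{n,m_n}$ are bounded at $0$, and their cluster points vanish at $u$.

i) Apply \eqref{eq:mix} with $f_0=f$ and with an $f_1$ vanishing at $h_1=z/t$. This gives $f_t\in\F$ with $f_t(z+(1-t)h)\le f(h)$ for all $h\in H$. Since $f_t(z)\le f(0)$, these functions have a cluster point $f'\in\F$ as $t\to0$, and $f'$ has the required property. Using this for $z$ and for $-z$ proves the second assertion.

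ii) By i), the minimum of $\EE f(z+G)$ is $V$. Let $f_0,f_1$ be two minimizers, and take $f_{1/2}$ from \eqref{eq:mix}. Then $2f_{1/2}\le f_0+f_1$ on $H$. By minimality, equality holds almost surely at $z+G$, and hence everywhere on $H$ by Lemma \ref{lem:gauss} i). With $h_0=h+v$ and $h_1=h-v$, inequality \eqref{eq:mix} now becomes \eqref{eq:rigid}. By Lemma \ref{lem:rigid}, $f_0-f_1$ is constant on $H$, and taking expectations shows that the constant is zero. So all minimizers agree on $H$.

It remains to identify one of them. By i), there is $f'\in\F$ with $f'(z+\cdot)\le f_*$ on $H$. Then $V\le\EE f'(z+G)\le\EE f_*(G)=V$. Thus $f'$ is a minimizer, and $f'(z+\cdot)=f_*$ on $H$, again by Lemma \ref{lem:gauss} i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
In Steps 1 to 3, limits are taken along the subsequence extracted in Sections \ref{sec:gauss} and \ref{sec:limit}.

\smallskip
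\emph{Step 1: the risk of the BWB.} Let the data be drawn from $\mu_n$, and put $Z_n:=\sqrt n(\Pn-\mu_n)$. By \eqref{eq:profile} and Lemmas \ref{lem:gauss} iii) and \ref{lem:argmin},
\begin{equation}\label{eq:Vlimit}
\sqrt n\,V_n(\mu_n)=\min_\nu\EE f_{n,\nu}(Z_n)\to V .
\end{equation}
By Skorokhod's theorem, we may realize the samples on one probability space so that $Z_n\to Z$ almost surely, with $Z$ distributed as $G$. Fix an outcome for which $Z_n\to z\in H$. Note that
\begin{equation}\label{eq:BMAclose}
\|\bar m_n-\Pn\|\le2\cdot8^p\alpha(\X)/n .
\end{equation}
Hence, by Lemma \ref{lem:gauss} iii), the law of $\sqrt n(m-\mu_n)$ under $\Pi_n(dm)$ converges to that of $z+G$, with bounded second moments. By Lemma \ref{lem:argmin}, the profiles of $\hat m_n$ are relatively compact, and each cluster point $f$ minimizes $\EE f(z+G)$ over $\F$. By Proposition \ref{prop:limit}, that minimum is $V$ and $f(0)=f_*(-z)$. Therefore, almost surely,
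\[
\sqrt n\,B_n\to V,\qquad\sqrt n\,T(\hat m_n,\mu_n)=f_{n,\hat m_n}(0)\to f_*(-Z).
\]
Both sequences are bounded in $L^2$. Indeed, with $I_n:=\int T(\mu_n,m)\Pi_n(dm)$, we have $B_n\le I_n$ and $T(\hat m_n,\mu_n)\le2^{p-1}(B_n+I_n)$, while
\[
\sqrt n\,I_n\le\|Z_n\|+2\cdot8^p\alpha(\X)+s_0
\]
by \eqref{eq:multiscale}, \eqref{eq:tail} and \eqref{eq:BMAclose}. As $-Z$ has the law of $G$, we conclude that
\begin{equation}\label{eq:step1}
\sqrt n\,\Risk(\hat m_n,\mu_n)\to\EE f_*(G)=V,\qquad\EE_{\mu_n}|\sqrt n\,B_n-V|\to0 .
\end{equation}

\smallskip
\emph{Step 2: $\liminf\sqrt n\,M_n\ge V$.} Fix $\eps>0$. Draw a model from the prior $\DP(\eps n\mu_n)$, and then $n$ observations from that model. The posterior is $\DP((1+\eps)n\beta_n)$, where $\beta_n:=(\eps\mu_n+\Pn)/(1+\eps)$. Let $B_n^\eps$ be its barycentric cost. The Bayes risk of this prior is $\EE B_n^\eps$, so $M_n\ge\EE B_n^\eps$.

Under the marginal law of the data, $\Pn(A)$ has mean $\mu_n(A)$ and variance at most $(1+\eps^{-1})\mu_n(A)/n$. By \eqref{eq:tail}, the variables $\sqrt n(\beta_n-\mu_n)$ are tight in $E$, and the variance bound shows that their limit laws are carried by $H$. Along a subsequence on which they converge in law, we may assume that they converge almost surely. For an outcome with limit $z\in H$, the posterior law of $\sqrt n(m-\mu_n)$ converges to that of $z+\lambda G$, where $\lambda:=(1+\eps)^{-1/2}$. Lemma \ref{lem:argmin} and Proposition \ref{prop:limit} i) then give
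\[
\sqrt n\,B_n^\eps\to\min_{f\in\F}\EE f(\lambda G)=:V^\eps .
\]
By Fatou's lemma, $\liminf\sqrt n\,M_n\ge V^\eps$. By \eqref{eq:holder} and Minkowski's inequality,
\[
|(V^\eps)^{1/p}-V^{1/p}|\le\big((1-\lambda)\EE\|G\|\big)^{1/p},
\]
and we let $\eps\to0$.

\smallskip
\emph{Step 3: $V\le\kappa_p(\X)$.} Fix $J$. In this step, sums run over the cells $A\in\A_J$ with $w(A)>0$. For each of them, choose cells $A=A_J\supseteq A_{J+1}\supseteq\cdots$ with $A_k\in\A_k$ and $w(A_k)>0$. Let $y_A$ be the point common to their closures, and put $\pi:=\sum_Aw(A)\delta_{y_A}$.

Fix integers $N\ge1$ and $k\ge J$, and let $\nu$ attain the minimum defining $V_N(\pi)$. The empirical measure of $N$ draws from $\pi$ can be written as $\sum_AU_A\delta_{y_A}$, where $(NU_A)_A$ is multinomial with parameters $N$ and $(w(A))_A$. Put $t:=\sqrt{N/n}$, $\rho_A:=\mu_n(\cdot\,|A_k)$ and $\sigma_n:=\mu_n-t\sum_Aw(A)\rho_A$. For large $n$ the measure $\sigma_n$ is nonnegative, so that
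\[
\nu_n:=\sigma_n+t\nu,\qquad m_n:=\sigma_n+t\sum_AU_A\rho_A
\]
are probabilities. Each $\rho_A$ is carried by points within $2^{2-k}$ of $y_A$, and $W_p\le1$. Hence \eqref{eq:convex} yields
\[
\sqrt n\,\EE T(\nu_n,m_n)\le\sqrt N\,\EE T\Big(\nu,\sum_AU_A\rho_A\Big)\le\sqrt N\big(V_N(\pi)+p\,2^{2-k}\big).
\]
Moreover $\sqrt n(m_n-\mu_n)=\sum_A\zeta_A\rho_A$, with $\zeta_A:=\sqrt N(U_A-w(A))$. By the central limit theorem and the boundedness of second moments, $\zeta$ can be coupled with $G$ so that $\eps_N:=\EE\sum_A|\zeta_A-G(A)|\to0$ as $N\to\infty$. By \eqref{eq:truncate} and \eqref{eq:tail},
\[
\EE\|\sqrt n(m_n-\mu_n)-G\|\le8^p\eps_N+2s_J .
\]
Lemma \ref{lem:argmin} with $\xi_n=G$ gives $V\le\liminf\EE f_{n,\nu_n}(G)$. Using \eqref{eq:holder}, \eqref{eq:profile} and Minkowski's inequality, we find
\[
V^{1/p}\le\big(\sqrt N\,V_N(\pi)+p\sqrt N\,2^{2-k}\big)^{1/p}+(8^p\eps_N+2s_J)^{1/p}.
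\]
Let $k\to\infty$, and then take the lower limit in $N$. This gives $V^{1/p}\le\kappa_p(\X)^{1/p}+(2s_J)^{1/p}$, and $J$ is arbitrary.

\smallskip
\emph{Step 4: conclusion.} We have shown that every sequence of models, indexed by any infinite set of sample sizes, has a subsequence along which \eqref{eq:Vlimit} and \eqref{eq:step1} hold. This proves the assertions of a) on $\hat m_n$ and $B_n$. The one on $\bar m_n$ follows from \eqref{eq:multiscale} and \eqref{eq:BMAclose}, which give $|\Risk(\bar m_n,\mu)^{1/p}-R_n(\mu)^{1/p}|=O(n^{-1/p})$ uniformly in $\mu$, and from $R_n\le s_0n^{-1/2}$.

Now choose $\mu_n$ with $V_n(\mu_n)\ge\sup_\mu V_n(\mu)-1/n$. By \eqref{eq:Vlimit} and Steps 2 and 3, the same subsequence argument gives
\[
M_n\ge\sup_\mu V_n(\mu)-o(n^{-1/2}),\qquad\limsup_{n\to\infty}\sqrt n\,\sup_\mu V_n(\mu)\le\kappa_p(\X).
\]
On the other hand, $\liminf\sqrt n\sup_\mu V_n(\mu)\ge\kappa_p(\X)$ by \eqref{eq:kappa}, and by a)
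\[
M_n\le\sup_\mu\Risk(\hat m_n,\mu)=\sup_\mu V_n(\mu)+o(n^{-1/2}).
\]
This proves the limits in b). Finally, $\kappa_p(\X)\le s_0$. To see that $\kappa_p(\X)>0$, let $\pi$ be uniform on two points $x,y$ at distance $1$, and let $\mathbb P_N,\mathbb P_N'$ be independent empirical measures of $\pi$. By the triangle inequality,
\[
2^pV_N(\pi)\ge\EE T(\mathbb P_N,\mathbb P_N')=\EE|\mathbb P_N(\{x\})-\mathbb P_N'(\{x\})|,
\]
and the right-hand side is of order $N^{-1/2}$.\qed

\begin{remark}
Step 1 uses only the mean of $\Pi_n$ and Lemma \ref{lem:gauss} iii), which also covers empirical measures. Theorem \ref{thm:main} therefore remains true if $\Pi_n$ is replaced by the law of the empirical measure of an ordinary bootstrap resample.
\end{remark}

\section{Risk reduction with respect to the BMA}\label{sec:BMA}

By Theorem \ref{thm:main}, comparing the two estimators amounts to comparing $V_n$ with $R_n$. We now show that these differ at first order. The statements below apply to the empirical measure as well, since it is the BMA for $\alpha=0$. We write $\Phi$ for the standard normal distribution function and put, for $p>1$,
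\[
\psi_p(s):=\min_{0\le z\le1}\big[s(1-z)^p+(1-s)z^p\big]=\Big(s^{-\frac1{p-1}}+(1-s)^{-\frac1{p-1}}\Big)^{1-p}.
\]

\begin{theorem}\label{thm:BMA}
Suppose Assumption \ref{ass} holds and $p>1$.
\begin{itemize}
\item[a)] If $\X=[0,1]$, then
\[
\kappa_p(\X)=\frac12\int_\R\psi_p(\Phi(u))\,du\ <\ \frac1{\sqrt{2\pi}}=\lim_{n\to\infty}\sqrt n\,\sup_\mu\Risk(\bar m_n,\mu).
\]
\item[b)] If $\X$ is geodesic and $\mu$ is finitely supported but not a point mass, then
\[
\limsup_{n\to\infty}\frac{\Risk(\hat m_n,\mu)}{\Risk(\bar m_n,\mu)}<1 .
\]
\item[c)] If $\X$ is a convex subset of the Euclidean space $\R^q$ and $q\le p$, then the BMA is not asymptotically minimax:
\[
\liminf_{n\to\infty}\sqrt n\,\sup_\mu\Risk(\bar m_n,\mu)>\kappa_p(\X).
\]
\end{itemize}
\end{theorem}

\begin{example}
We have $\psi_2(s)=s(1-s)$, so $\kappa_2([0,1])=1/(2\sqrt\pi)$. The worst-case quadratic risk of the empirical measure on an interval is thus asymptotically $\sqrt2$ times that of the BWB. In general $\psi_p(s)\le2^{1-p}\sqrt{s(1-s)}$ by the inequality of arithmetic and geometric means, so the ratio is at least a constant times $2^p$.
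\end{example}

\begin{remark}
Part c) covers the quadratic loss on all compact convex subsets of the plane. For $p<q<2p$ the BWB is still asymptotically minimax and part b) still applies, but we have not been able to decide whether the BMA fails to be asymptotically minimax on every convex set.
\end{remark}

\subsection{The interval}

\begin{proof}[Proof of Theorem \ref{thm:BMA} a)]
On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions. Let $\mu^\theta:=\theta\delta_0+(1-\theta)\delta_1$. Its empirical quantile function is $u\mapsto\mathbf 1\{\hat\theta<u\}$, where $n\hat\theta$ is binomial with parameters $n$ and $\theta$. Let $z_\theta(u)$ attain the minimum defining $\psi_p(s)$ for $s=\mathrm P(\hat\theta<u)$. It is nondecreasing in $u$, and so is the quantile function of a model on $[0,1]$. Therefore
\[
\sqrt n\,V_n(\mu^\theta)=\sqrt n\int_0^1\psi_p\big(\mathrm P(\hat\theta<u)\big)\,du\ \longrightarrow\ \sqrt{\theta(1-\theta)}\int_\R\psi_p(\Phi(u))\,du .
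\]
Here we used the central limit theorem, with domination provided by Chebyshev's inequality and $\psi_p(s)\le\min(s,1-s)$.

Now let $\mu$ have distribution function $F$ and empirical distribution function $F_n$. The empirical quantile function is $u\mapsto\int_0^1\mathbf 1\{F_n(x)<u\}\,dx$. In \eqref{eq:RV}, choose the model $\nu$ with quantile function $u\mapsto\int_0^1z_{F(x)}(u)\,dx$. Jensen's inequality gives
\[
V_n(\mu)\le\int_0^1V_n\big(\mu^{F(x)}\big)\,dx .
\]
If $\mu$ is finitely supported, $F$ takes finitely many values. Hence the supremum in \eqref{eq:kappa} is attained at $\mu^{1/2}$, which proves the formula for $\kappa_p$.

Next, $T\le W_1$ on $\mathcal P([0,1])$, with equality for measures on $\{0,1\}$, and $W_1(\mu,\Pn)=\int_0^1|F_n-F|\,dx$. So $\sup_\mu R_n(\mu)=\sup_\theta\EE|\hat\theta-\theta|$. Along any sequence of parameters converging to some $\theta_0$, the central limit theorem and the boundedness of variances give $\sqrt n\,\EE|\hat\theta-\theta|\to\sqrt{2\theta_0(1-\theta_0)/\pi}$. Thus $\sqrt n\sup_\mu R_n(\mu)$ tends to $1/\sqrt{2\pi}=\frac12\int_\R\min(\Phi,1-\Phi)\,du$, and Theorem \ref{thm:main} a) transfers this to the BMA. The inequality is strict because $\psi_p(s)<\min(s,1-s)$ for $0<s<1$.
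\end{proof}

\subsection{Finitely supported models}
For a finite set $S$ in a metric space, define the \emph{chain distance}
\[
d_S(x,y):=\min\Big\{\sum_{i=1}^kd(y_{i-1},y_i)^p:\ k\ge1,\ y_0=x,\ y_k=y,\ y_i\in S\Big\},\qquad x,y\in S .
\]
An \emph{edge} is an ordered pair of distinct points of $S$. Let $h$ be a signed measure on $S$ of total mass zero. A \emph{flow} for $h$ is a nonnegative function $\gamma$ on edges with $\sum\gamma(x,y)(\delta_y-\delta_x)=h$, and its cost is $\sum\gamma(x,y)d(x,y)^p$. The least cost $|h|_S$ is the Kantorovich--Rubinstein norm of $h$ for the metric $d_S$. If $S\subseteq\X$, then $|h|_S\le\|h\|$ by \eqref{eq:multiscale} and homogeneity.

Let $\mu$ have finite support $S$, and let $G$ now denote the Gaussian signed measure on $S$ which is the limit in law of $\sqrt n(\Pn-\mu)$. The off-diagonal part of a coupling of $\mu$ and $\mu+h$ is a flow for $h$. Conversely, a flow is the off-diagonal part of such a coupling as soon as its total mass is below the smallest weight of $\mu$. Hence $T(\mu,\Pn)=|\Pn-\mu|_S$ outside an event of probability $O(1/n)$, and
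\begin{equation}\label{eq:r}
\sqrt n\,R_n(\mu)\to r(\mu):=\EE|G|_S .
\end{equation}
The corresponding limit law is due to Sommerfeld and Munk \cite{SM}. The next lemma improves on the choice $\nu=\mu$ by moving some mass part of the way along a chain.

\begin{lemma}\label{lem:cloud}
Let $\X$ be geodesic, let $a,b\in S$ be distinct, and put $D:=d_S(a,b)$ and $u:=\delta_b-\delta_a$. For all $\eps>0$ and $t\in(0,1)$,
\[
\limsup_{n\to\infty}\sqrt n\,V_n(\mu)\le\EE\min\big\{|G|_S+\eps t^pD,\ |G-\eps u|_S+\eps(1-t)^pD\big\}.
\]
\end{lemma}

\begin{proof}
Let $a=y_0,\dots,y_k=b$ be an optimal chain, and let $z_i$ lie at fraction $t$ of a geodesic from $y_{i-1}$ to $y_i$. For large $n$,
\[
\nu:=\mu+\eps n^{-1/2}\sum_{i=1}^k(\delta_{z_i}-\delta_{y_{i-1}})
\]
is a probability. Sending the added mass from each $z_i$ back to $y_{i-1}$ costs $\eps n^{-1/2}t^pD$ and turns $\nu$ into $\mu$. Sending it on to $y_i$ costs $\eps n^{-1/2}(1-t)^pD$ and turns $\nu$ into $\mu+\eps n^{-1/2}u$. In either case, add an optimal flow from the resulting measure to $\Pn$. Outside an event of probability $O(1/n)$, no point has to emit more than its $\nu$-mass, so the combined flow is realized by a coupling of $\nu$ and $\Pn$. The central limit theorem and uniform integrability conclude the proof.
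\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BMA} b)]
Since $G\ne0$ almost surely, there are an edge $(a,b)$, a number $\eps>0$ and an event of probability $\theta>0$ on which some optimal flow for $G$ has $\gamma(a,b)\ge\eps$. On that event, $|G-\eps u|_S\le|G|_S-\eps D$. By Lemma \ref{lem:cloud} and $(1-t)^p\le1-t$,
\[
\limsup_{n\to\infty}\sqrt n\,V_n(\mu)\le r(\mu)-\eps D(\theta t-t^p),
\]
which is less than $r(\mu)$ for small $t$. Now apply \eqref{eq:r} and Theorem \ref{thm:main} a).
\end{proof}

\subsection{The worst case on convex sets}
Models approaching the supremum in \eqref{eq:kappa} may have more and more atoms, so part c) requires a gain that is uniform in $S$. It comes from the following covering lemma, proved in Appendix \ref{app:cover}.

\begin{lemma}\label{lem:cover}
Let $2\le q\le p$ and $\eta>0$. There is $\tau_0(\eta)>0$, depending only on $\eta,p,q$, with the following property. For every finite set $U\subseteq\R^q$ of diameter at most $1$, there are $\tau\in[\tau_0(\eta),\eta]$ and a partition of $U$ into at most $\eta/\tau$ classes, each of $d_U$-diameter at most $\tau$.
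\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:BMA} c)]
The case $q=1$ is part a), so let $2\le q\le p$. Put $r_0:=\kappa_p(\X)/2$. We will find $g>0$ such that, for every finitely supported $\mu$ with $r(\mu)\ge r_0$,
\begin{equation}\label{eq:gap}
\limsup_{n\to\infty}\sqrt n\,V_n(\mu)\le r(\mu)-g .
\end{equation}
This suffices. Indeed, by \eqref{eq:kappa} there is a finitely supported $\mu$ for which $\liminf\sqrt n\,V_n(\mu)$ exceeds both $r_0$ and $\kappa_p(\X)-g$. Then $r(\mu)\ge r_0$ because $V_n\le R_n$, and \eqref{eq:gap} gives $\lim\sqrt n\,\Risk(\bar m_n,\mu)=r(\mu)>\kappa_p(\X)$.

Let $S$ be the support of $\mu$. The constants $J,\eta,\tau_0,\theta_0,L,\eta'$ below do not depend on $\mu$.

\smallskip
\emph{Step 1: long edges carry a definite amount of mass.} Choose $J$ with $2s_J\le r_0/8$, and then $\eta>0$ with $2\eta N_J^{1/2}\le r_0/4$. Apply Lemma \ref{lem:cover} to $S$. It gives $\tau\ge\tau_0:=\tau_0(\eta)$ and a partition of $S$. Call an edge $(x,y)$ \emph{long} if $|x-y|^p>\tau$. Let $d_S'$ and $|\cdot|_S'$ be defined as $d_S$ and $|\cdot|_S$, except that edges which are not long cost nothing.

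We claim that $d_S\le d_S'+2\eta$. Take a chain that is optimal for $d_S'$. From its current point, jump to the last point of the chain in the same class, then follow the next edge of the chain, and repeat. Each class is visited at most once. For each visit, the jump has $d_S$-length at most $\tau$, and the $d_S$-length of the following edge exceeds its new cost by at most $\tau$. As there are at most $\eta/\tau$ classes, the claim follows.

Pick $y_A\in A\cap S$ for each $A\in\A_J$ that meets $S$, and put $\tilde G:=\sum_AG(A)\delta_{y_A}$. Then $\EE\|G-\tilde G\|\le2s_J$ and $\EE|\tilde G|(\X)\le N_J^{1/2}$. By the claim, $|\tilde G|_S\le|\tilde G|_S'+2\eta|\tilde G|(\X)$. Since $|\cdot|_S'\le|\cdot|_S\le\|\cdot\|$, we deduce that
\[
\EE|G|_S'\ge r(\mu)-4s_J-2\eta N_J^{1/2}\ge r_0/2 .
\]
The second moment of $|G|_S'$ is at most $s_0^2$. By the Paley--Zygmund inequality, the event $\{|G|_S'\ge r_0/4\}$ thus has probability at least $\theta_0:=r_0^2/(16s_0^2)$, and $\theta_0\le1$. Every edge costs at most $1$ per unit of mass. Hence, on that event, every flow for $G$ puts mass at least $r_0/4$ on long edges.

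\smallskip
\emph{Step 2: the edges in use fall into few classes.} Call an edge $(x,x')$ \emph{tight} if $|x-x'|^p=d_S(x,x')$. Optimal flows for $|\cdot|_S$ use tight edges only. For a tight edge and any $y\in S$, we have $|x-x'|^p\le|x-y|^p+|y-x'|^p$. As $p\ge2$, this implies $|x-x'|^2\le|x-y|^2+|y-x'|^2$, that is,
\[
\langle y-x,\,x'-x\rangle\le|y-x|^2 .
\]
In other words, tight edges belong to the Gabriel graph of $S$ \cite{GS}. Let $(x,x')$ and $(y,y')$ be tight, with quarter points $e:=(3x+x')/4$ and $\tilde e:=(3y+y')/4$. Applying the last inequality to both edges gives $\langle\tilde e-e,y-x\rangle\ge\frac12|y-x|^2$. Consequently
\begin{equation}\label{eq:quarter}
|y-x|\le2|\tilde e-e|,\qquad|y'-x'|\le10|\tilde e-e| .
\end{equation}
In particular, a tight edge is determined by its quarter point.

Put $L:=2^p+10^p$ and $\eta':=\theta_0\tau_0/(16L)$. Apply Lemma \ref{lem:cover} with $\eta'$ to the set $U$ of quarter points of the long tight edges. We obtain $\tau'\in[\tau_0(\eta'),\eta']$ and a partition of these edges into at most $\eta'/\tau'$ classes. Using \eqref{eq:quarter} along chains in $U$, we see that two edges $(x,x')$ and $(y,y')$ of the same class satisfy
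\begin{equation}\label{eq:class}
d_S(x,y)+d_S(x',y')\le L\tau' .
\end{equation}

\smallskip
\emph{Step 3: the gain.} By Step 1 and the pigeonhole principle, there are a class and an event $\Omega$ of probability $\theta\ge\theta_0\tau'/\eta'$ on which some optimal flow for $G$ puts mass at least $\eps:=r_0\tau'/(4\eta')$ on that class. Let $(a,b)$ be an edge of the class, $D:=d_S(a,b)\ge\tau_0$ and $u:=\delta_b-\delta_a$.

On $\Omega$, remove a total mass $\eps$ from the edges of the class. Replace each unit removed from $(x,x')$ by a unit sent from $x$ to $a$ and a unit sent from $b$ to $x'$, along optimal chains. The result is a flow for $G-\eps u$. By \eqref{eq:class}, each removed unit had cost at least $D-L\tau'$, and its replacement costs at most $L\tau'$. Hence
\[
|G-\eps u|_S\le|G|_S-\eps D+2\eps L\tau'\qquad\text{on }\Omega .
\]
Put $t:=4L\tau'/\tau_0$. Then $t\le\theta_0/4<1$, $2L\tau'\le tD/2$ and $\theta\ge4t$. In Lemma \ref{lem:cloud}, use the second term of the minimum on $\Omega$ and the first elsewhere. Since $t^p\le t^2$, we get
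\[
\limsup_{n\to\infty}\sqrt n\,V_n(\mu)\le r(\mu)-\eps D\Big(\frac{\theta t}2-t^2\Big)\le r(\mu)-\eps\tau_0t^2 .
\]
As $\tau'\ge\tau_0(\eta')$, both $\eps$ and $t$ are bounded below independently of $\mu$. This proves \eqref{eq:gap}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43 (2011).

\bibitem{BFRT} J. Backhoff-Veraguas, J. Fontbona, G. Rios and F. Tobar. Bayesian learning with Wasserstein barycenters. arXiv:1805.10833.

\bibitem{Beer} G. Beer. \emph{Topologies on Closed and Closed Convex Sets}. Kluwer, 1993.

\bibitem{CN} I. Castillo and R. Nickl. On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. \emph{Ann. Statist.} 42 (2014).

\bibitem{CDW} M. Chae, P. De Blasi and S. G. Walker. Posterior asymptotics in Wasserstein metrics on the real line. \emph{Electron. J. Stat.} 15 (2021).

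\bibitem{DSS} S. Dereich, M. Scheutzow and R. Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{DKW} A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27 (1956).

\bibitem{GS} K. R. Gabriel and R. R. Sokal. A new statistical approach to geographic variation analysis. \emph{Systematic Zoology} 18 (1969).

\bibitem{GV} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem{HD} F. E. Harrell and C. E. Davis. A new distribution-free quantile estimator. \emph{Biometrika} 69 (1982).

\bibitem{JPBP} P. M. Jacobs, L. Patel, A. Bhattacharya and D. Pati. Memory efficient and minimax distribution estimation under Wasserstein distance using Bayesian histograms. arXiv:2307.10099.

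\bibitem{KP} Y.-H. Kim and B. Pass. Wasserstein barycenters over Riemannian manifolds. \emph{Adv. Math.} 307 (2017).

\bibitem{LL} T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. \emph{Probab. Theory Related Fields} 168 (2017).

\bibitem{Lo} A. Y. Lo. A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.} 15 (1987).

\bibitem{MS} T. Matsuda and W. E. Strawderman. Predictive density estimation under the Wasserstein loss. arXiv:1904.02880.

\bibitem{Millar} P. W. Millar. Asymptotic minimax theorems for the sample distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 48 (1979).

\bibitem{NWB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50 (2022).

\bibitem{RV} K. Ray and A. van der Vaart. On the Bernstein--von Mises theorem for the Dirichlet process. arXiv:2008.01130.

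\bibitem{RLM} R. Requadt, H. Li and A. Munk. Weak convergence of Bayes estimators under general loss functions. arXiv:2510.05645.

\bibitem{Rubin} D. B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.} 9 (1981).

\bibitem{SP} S. Singh and B. P\'oczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

\bibitem{SM} M. Sommerfeld and A. Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. Ser. B} 80 (2018).

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{WB} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25 (2019).

\end{thebibliography}

\appendix

\section{Nested partitions and the multiscale bound}\label{app:partitions}

\begin{proof}[Proof of Lemma \ref{lem:multiscale}]
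For $j\ge0$, let $Y_j$ be the set of centers of a cover of $\X$ by $N_j$ closed balls of radius $2^{-j}$. Note that $N_0=1$. Give each $y\in Y_{j+1}$ a parent in $Y_j$ at distance at most $2^{-j}$. This defines a rooted tree, and we order each of its levels lexicographically.

Every infinite branch converges in $\X$, to a point within $2^{1-j}$ of its vertex at level $j$. The limit depends continuously on the branch. Every $x\in\X$ is such a limit. Indeed, take $y_k\in Y_k$ within $2^{-k}$ of $x$. The ancestor of $y_k$ at level $j$ is within $2^{1-j}$ of $x$, and K\"onig's lemma gives an infinite branch made of such ancestors.

For $y\in Y_j$, let $F_y$ be the compact set of limits of branches through $y$, and put $A_y:=F_y\setminus\bigcup_{y'<y}F_{y'}$, the union being over $Y_j$. Thus $A_y$ consists of the points whose lexicographically first branch passes through $y$. The nonempty sets $A_y$, $y\in Y_j$, form a Borel partition $\A_j$ with the stated properties.

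To prove \eqref{eq:multiscale}, fix $k$. Match as much of $m$ with $m'$ as possible inside each cell of $\A_k$, then as much of the remainder as possible inside each cell of $\A_{k-1}$, and so on down to $\A_0$. The mass left unmatched after level $j$ is $\frac12\sum_{A\in\A_j}|m(A)-m'(A)|$. The part of it that is matched at level $j-1$ travels a distance of at most $2^{3-j}$. Hence $T(m,m')\le2^{(2-k)p}+\|m-m'\|$, and we let $k\to\infty$.
\end{proof}

\section{Covering numbers for the chain distance}\label{app:cover}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
The argument is a finite form of the Lebesgue density theorem. We may assume that $U\subseteq[0,1]^q$. Put $K:=q(2\sqrt q)^p$, and choose an integer $l\ge1$ with $2K2^{-lq}\le\eta$.

Partition $[0,1]^q$ into nested dyadic cubes, and let $a_j\in[0,1]$ be the total volume of the cubes of side $2^{-j}$ that meet $U$. The sequence $(a_j)$ is nonincreasing. Hence there is $j\in\{0,2l,4l,\dots,2l\cdot2^{3lq}\}$ with
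\[
a_j-a_{j+2l}\le2^{-3lq}.
\]
Set $\tau:=K2^{-(j+l)p}$. Then $\tau\le\eta$, and $\tau$ is bounded below in terms of $\eta,p,q$ only.

Call a cube of side $2^{-j}$ \emph{full} if all its dyadic subcubes of side $2^{-j-2l}$ meet $U$. Two points of $U$ in a full cube are joined in $U$ by a chain of at most $q2^{2l}$ steps, each of length at most $2\sqrt q\,2^{-j-2l}$. Their chain distance is therefore at most $K2^{-jp}2^{-2l(p-1)}$, which is at most $\tau$ since $p\ge2$. We take the points of $U$ in each full cube as one class. This gives at most $2^{jq}$ classes.

A cube of side $2^{-j}$ which meets $U$ and is not full contributes at least $2^{-(j+2l)q}$ to $a_j-a_{j+2l}$. So there are at most $2^{(j-l)q}$ such cubes. Split each of them into $2^{lq}$ cubes of side $2^{-j-l}$. In each of these, the points of $U$ are at chain distance at most $(\sqrt q\,2^{-j-l})^p\le\tau$. This gives at most $2^{jq}$ further classes.

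Since $q\le p$, the number of classes multiplied by $\tau$ is at most $2K2^{jq-(j+l)p}\le2K2^{-lq}\le\eta$.
\end{proof}

\end{document}
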